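\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\newcommand{\htau}{\hat\tau}
\newcommand{\btau}{\bar\tau}
\newcommand{\tD}{\tilde\Delta}
\newcommand{\nn}[1]{\lVert #1\rVert_n}

\title{Blinded regression adjustments in randomized experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wager, Du, Taylor and Tibshirani showed that risk-consistent regression
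adjustments estimate the average treatment effect efficiently. For Gaussian
covariates, they also expressed the variance under an inconsistent adjustment
through its prediction risk. We obtain the same variance, with asymptotically
exact confidence intervals, for arbitrary covariates and for learners that are
neither consistent nor stable. Apart from moment conditions, it suffices that the
noise has the same law in both arms and that the difference of the two regression
functions can be estimated consistently, at any rate, from a vanishing fraction
of the sample. The method hides the treatment assignment from the learner. We then
prove a converse with the same constant: the local maximum risk of any estimator
is asymptotically matched by a blinded regression adjustment, simultaneously at
all populations whose treatment effects can be learned. For such populations,
this identifies the exact minimax variance as a minimax prediction error.
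\end{abstract}

\section{Introduction}

Covariates improve a randomized experiment by predicting its outcomes. Wager, Du,
Taylor and Tibshirani \cite{wdtt} made this precise in two ways. Their main result
is that any risk-consistent regression adjustment yields an efficient estimate of
the average treatment effect. This holds directly for Gaussian designs, and by
cross-estimation for general ones. For Gaussian designs they also treated
inconsistent adjustments. With noise variance $\sigma^2$, treated fraction $\pi$
and excess prediction risk $R$, they found the variance
\begin{equation}\label{eq:formula}
\frac{\sigma^2+R}{n\,\pi(1-\pi)}.
\end{equation}

Less is known when the design is not Gaussian and the adjustment is not
consistent. The folds in cross-estimation are then correlated, and both
\eqref{eq:formula} and asymptotic normality can fail. Most analyses avoid this by
assuming that the fitted function converges to a fixed limit
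\cite{dml,fava25,lu,wangchan}. Fava \cite{fava26} replaces convergence by stability
and locality conditions, and obtains a variance with a cross-fold term. Sequential
fitting \cite{lizhao,luedtke} needs no stability, but trains its early predictions
on few units. For arbitrary learners, Mou, Wainwright and Bartlett \cite{mou} bound
the variance with $R$ replaced by twice the risk at half the sample size. Their
lower bounds do not have sharp constants.

In this paper we ask when \eqref{eq:formula} holds beyond Gaussian designs, and
whether another estimator could do better. We first show that risk consistency can
be replaced by a product condition. The squared prediction error need only vanish
after multiplication by a \emph{leakage} coefficient, which measures how much the
training data reveal about treatment assignment. Unaltered data have leakage one,
and we recover the efficiency of cross-estimation. Subtracting a consistent
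estimate of the treatment effects and adding a little noise drives the leakage to
zero when the two arms have the same noise law. Formula \eqref{eq:formula} then
holds for every design and, up to a moment condition, every learner. The idea of
subtracting an effect and fitting the regression without the assignment is due to
Rosenbaum \cite{rosenbaum}, who used it to test sharp hypotheses. Here the effects
are heterogeneous and may be estimated arbitrarily slowly.

Our second result is a converse. From any estimator of the average effect, we
construct a prediction rule whose held-out error is asymptotically at most
$n\pi(1-\pi)$ times the local maximum risk of the estimator. For exactly unbiased
estimators, connections of this kind are due to Godambe and Joshi \cite{gj} and
Spiess \cite{spiess}. We assume nothing about bias, and the inequality holds for
each population separately. Together, the two results give the exact efficiency
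bound in a regime where the semiparametric bound need not be attainable.

Section \ref{sec:direct} develops the variance formula and the confidence
intervals. Section \ref{sec:converse} gives the converse, and shows that the
condition on the treatment effects cannot be dropped. Proofs are in the appendix.

\section{Setting and notation}

Unit $i=1,\dots,n$ has covariates $X_i$, potential outcomes $Y_i^{(0)},Y_i^{(1)}$,
treatment $W_i$ and observed outcome $Y_i=Y_i^{(W_i)}$. We condition on the
covariates and assume nothing about them. Every procedure may use all of them. The
pairs $(Y_i^{(0)},Y_i^{(1)})$ are independent, with means $\mu_i^{(w)}$ and finite
variances, and their laws may depend on $i$ and $n$. This covers i.i.d.\ sampling
as well as fixed finite populations. The $W_i$ are independent Bernoulli variables
with a fixed known mean $\pi\in(0,1)$, independent of the potential outcomes.

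Write $\nn{u}^2=n^{-1}\sum_i u_i^2$ and
\begin{gather*}
v=\pi(1-\pi),\qquad \xi_i=\frac{W_i-\pi}{v},\qquad
\varepsilon_i=Y_i-\mu_i^{(W_i)},\\
\Delta_i=\mu_i^{(1)}-\mu_i^{(0)},\qquad m_i=(1-\pi)\mu_i^{(1)}+\pi\mu_i^{(0)}.
\end{gather*}
Our target is the conditional average treatment effect $\btau=n^{-1}\sum_i\Delta_i$.
Checking both values of $W_i$ gives
\begin{equation}\label{eq:identity}
\xi_i(Y_i-m_i)=\Delta_i+\xi_i\varepsilon_i .
\end{equation}
An oracle who knows $m$ therefore attains the usual efficient variance $V_0/n$,
where
\[
V_0=\avg\bigg(\frac{\Var[Y_i^{(1)}]}{\pi}+\frac{\Var[Y_i^{(0)}]}{1-\pi}\bigg).
\]
In limit theorems we assume that the squared noise is uniformly integrable:
\begin{equation}\label{eq:ui}
\lim_{b\to\infty}\limsup_{n\to\infty}\avg
\E\big[\varepsilon_i^2\,1\{|\varepsilon_i|>b\}\big]=0 .
\end{equation}

\section{Regression adjustments with arbitrary designs}\label{sec:direct}

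Suppose that unit $i$ is shown to the learner through a \emph{record} $U_i$, a
possibly randomized function of $(W_i,Y_i)$, formed independently across units.
Give the units i.i.d.\ uniform fold labels in $\{1,\dots,K\}$, independent of
everything else. A \emph{learner} is any possibly randomized procedure that
computes each prediction $\hat m_i$ from the records outside the fold of $i$. The
cross-estimator is
\begin{equation}\label{eq:est}
\htau=\avg\xi_i\,(Y_i-\hat m_i).
\end{equation}
With $U_i=(W_i,Y_i)$ this is the known-$\pi$ form of the estimators in
\cite{aronow,wdtt}. Define the \emph{leakage} of unit $i$ as
\[
\eta_i=\frac{\Var\big[\PP(W_i=1\mid U_i)\big]}{v}\in[0,1],
\]
and the realized and leakage-weighted risks as
\[
\hat R=\avg(\hat m_i-m_i)^2,\qquad \hat\Lambda=\avg\eta_i\,(\hat m_i-m_i)^2 .
\]
The following is a distribution-free counterpart of \cite[Proposition 1]{wdtt}.

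\begin{proposition}\label{prop:finite}
For every $n$ and every learner with $\E[\hat R]<\infty$, the estimator $\htau$ is
unbiased for $\btau$, and
\[
-\frac{\E[\hat\Lambda]}{v}\ \le\ n\Var[\htau]-V_0-\frac{\E[\hat R]}{v}\ \le\
(K-1)\frac{\E[\hat\Lambda]}{v}.
\]
\end{proposition}

With $\eta_i=1$ and $K=2$, the upper bound has the factor of two found in
\cite{mou}. With $\eta_i=0$ and noise variance $\sigma^2$, the variance is exactly
\eqref{eq:formula}.

\subsection{Beyond risk consistency}

The quantity $\hat\Lambda$ also governs asymptotic normality.

\begin{theorem}\label{theo:clt}
Fix $K$ and assume \eqref{eq:ui}. Suppose that $\max_i(\hat m_i-m_i)^2=o_p(n)$ and
that $\hat R-R_n\to_p0$ for bounded constants $R_n\ge0$ with
$\liminf(V_0+R_n)>0$. If $\hat\Lambda\to_p0$, then
\begin{equation}\label{eq:clt}
\frac{\sqrt n\,(\htau-\btau)}{(V_0+\hat R/v)^{1/2}}\Rightarrow\NN(0,1).
\end{equation}
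\end{theorem}

When $\liminf V_0>0$, risk consistency $\hat R\to_p0$ implies every condition on
the learner. Thus Theorem \ref{theo:clt} contains the efficiency of $K$-fold
cross-estimation \cite[Theorem 4]{wdtt}, in the form \eqref{eq:est}, as the case
$R_n=0$. (That result is stated for the population effect $\tau$ under i.i.d.\
sampling. The difference $\btau-\tau$ is an i.i.d.\ average determined by the
covariates, and adds $\Var[\Delta_i]$ to the limiting variance.)

\subsection{Inconsistent adjustments and blinding}

We now make $\hat\Lambda$ small through the leakage. Assume that
\begin{equation}\label{eq:same}
Y_i^{(0)}-\mu_i^{(0)}\ \text{ and }\ Y_i^{(1)}-\mu_i^{(1)}\ \text{ have the same law.}
\end{equation}
This law may be discrete and may vary with $i$. Condition \eqref{eq:same} holds in
the Gaussian model of \cite{wdtt}. It also holds in every fixed population, where
$\Delta$ is the vector of unit-level effects. Under \eqref{eq:same} we have
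$V_0=\sigma^2/v$, with $\sigma^2$ the average noise variance.

\emph{Blinded cross-estimation} has three steps.
\begin{enumerate}
\item Choose a pilot set of $o_p(n)$ units, independently of the outcomes,
treatments and folds. Use its data to form an estimate $\tD\in\RR^n$ of $\Delta$.
\item With independent standard Gaussian $\zeta_i$, form the records
\begin{equation}\label{eq:blind}
U_i=Y_i-(W_i-1+\pi)\,\tD_i+\lambda\zeta_i .
\end{equation}
\item Compute \eqref{eq:est}, with $\hat m_i=0$ on the pilot and any learner
elsewhere. The learner may use $\tD$.
\end{enumerate}
Since $U_i=m_i+\varepsilon_i+\lambda\zeta_i+(W_i-1+\pi)(\Delta_i-\tD_i)$, a natural
learner is a single regression of $U$ on $X$. We require
\begin{equation}\label{eq:learn}
\lambda\to0\quad\text{and}\quad\nn{\tD-\Delta}=o_p(\lambda).
\end{equation}
Such a sequence $\lambda$ exists whenever $\nn{\tD-\Delta}\to_p0$.

\begin{theorem}\label{theo:blind}
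Fix $K$ and assume \eqref{eq:ui}, \eqref{eq:same} and \eqref{eq:learn}. Suppose that
$n^{-1}\sum_i|\hat m_i-m_i|^3$ and $1/(\sigma^2+\hat R)$ are $O_p(1)$. Then blinded
cross-estimation satisfies \eqref{eq:clt}. Moreover,
\[
\hat V:=\avg\big(\xi_i(Y_i-\hat m_i)-\tD_i\big)^2=\frac{\sigma^2+\hat R}{\pi(1-\pi)}+o_p(1),
\]
so $\htau\pm z_{1-\alpha/2}(\hat V/n)^{1/2}$ covers $\btau$ with probability tending
to $1-\alpha$.
\end{theorem}

The learner need not converge or be stable, and its risk need not concentrate. It
is trained on a fraction $1-1/K$ of the sample, with $K$ as large as we like.

As an example, take the linear model $\mu_i^{(w)}=c^{(w)}+X_i\cdot\beta^{(w)}$ in
dimension $p$. The lasso result of \cite{wdtt} asks that both $\beta^{(0)}$ and
$\beta^{(1)}$ be $k$-sparse, with $k\log p=o(n)$. For \eqref{eq:learn} it is enough
that their difference be this sparse, under the usual conditions for lasso
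consistency. Indeed $\E[\xi_iY_i]=\Delta_i$, so we can regress $\xi_iY_i$ on $X_i$
in a pilot whose size is much larger than $k\log p$. The main effects may be dense,
or nonlinear.

\section{Optimality of blinded cross-estimation}\label{sec:converse}

We now work with fixed populations $y=(y_i^{(0)},y_i^{(1)})_{i\le n}\in\RR^{2n}$,
normed by $\nn{y}^2=\nn{y^{(0)}}^2+\nn{y^{(1)}}^2$. Here $V_0=0$ and
$m_i(y)=(1-\pi)y_i^{(1)}+\pi y_i^{(0)}$. A model satisfying \eqref{eq:same} reduces
to this case. We may take its two noise terms to be equal, which changes neither
$\btau$ nor the law of the data, and then condition on them.

An estimator $T$ is any possibly randomized function of $(W_i,Y_i)_{i\le n}$. A
constant has zero risk at some populations, so, as in H\'ajek's theorem
\cite{hajek}, we judge estimators by their \emph{local maximum risk}
\[
\MM_\delta(T;y)=\sup_{\nn{y'-y}\le\delta}\ n\,\E_{y'}\big[(T-\btau(y'))^2\big].
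\]
The radius $\delta>0$ may be arbitrarily small.

\subsection{From estimators to predictions}

A \emph{$K$-fold prediction rule} computes each $\hat m_i$ from the pairs
$(y_j^{(0)},y_j^{(1)})$ outside the fold of $i$. Its error is
$\Err(y)=\E\,\nn{\hat m-m(y)}^2$, averaged over the folds. Let $d_B(y)$ be the
distance from $y$ to the cube $[-B,B]^{2n}$.

\begin{theorem}\label{theo:extract}
Fix $B,\delta,\kappa>0$. There are $K$ and $n_0$, depending only on
$(B,\delta,\kappa,\pi)$, with the following property. For every $n\ge n_0$ and every
estimator $T$, there is a $K$-fold prediction rule with values in $[-B,B]$ such that
\[
\sqrt{\Err(y)}\ \le\ \sqrt{\pi(1-\pi)\,\MM_\delta(T;y)}+d_B(y)+\kappa
\]
for every population $y$ with $d_B(y)\le\delta/3$.
\end{theorem}

Nothing is assumed here about the treatment effects. In a regression model, the
average of $\Err(y)$ over the noise is $\sigma^2$ plus the excess risk of the rule.
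So the only way to have local maximum risk as small as \eqref{eq:formula} is for
some rule to have excess risk as small as $R$.

The rule in Theorem \ref{theo:extract} sees both potential outcomes of its training
units. Under \eqref{eq:learn} these can be imputed from the blinded records, which
gives our main optimality result.

\begin{theorem}\label{theo:complete}
Fix $C,\delta,\kappa>0$. There is a $K$ such that, for every sequence of estimators
$T$, there is a bounded learner with the following property. Along every sequence
of populations that satisfies $n^{-1}\sum_{i,w}(y_i^{(w)})^4\le C$ and
\eqref{eq:learn}, blinded $K$-fold cross-estimation has
\[
n\,\E_y\big[(\htau-\btau)^2\big]\ \le\ \Big(\sqrt{\MM_\delta(T;y)}+\kappa\Big)^2+o(1).
\]
\end{theorem}

The learner does not depend on the population. The estimator $T$ may be biased and
may have no limit law. Its replacement is exactly unbiased, and Theorem
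\ref{theo:blind} supplies confidence intervals for it whenever $\hat R$ stays away
from zero.

\subsection{The exact minimax variance}

Let $\cS_n\subset[-1,1]^{2n}$ be any nonempty classes of populations, and let
$\cS_n^\delta$ be their $\delta$-neighborhoods. Define
\begin{align*}
M^*&=\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \inf_T\ \sup_{y\in\cS_n^\delta}
n\,\E_y\big[(T-\btau)^2\big],\\
P^*&=\lim_{\delta\downarrow0}\ \inf_K\ \limsup_{n\to\infty}\ \inf_{\text{rules}}\
\sup_{y\in\cS_n^\delta}\Err(y),
\end{align*}
where the rules are $K$-fold prediction rules with values in $[-1,1]$.

\begin{corollary}\label{cor:minimax}
Suppose that, for each $\delta>0$, the effect vectors $\{\Delta(y):y\in\cS_n\}$ have
a $\delta$-net in $\nn{\cdot}$ of size $e^{o(n)}$. Then
\[
M^*=\frac{P^*}{\pi(1-\pi)} .
\]
\end{corollary}

The entropy condition concerns only the effects. The baseline outcomes may range
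over any subset of the cube.

\subsection{Effects that cannot be learned}

Without a condition such as \eqref{eq:learn}, formula \eqref{eq:formula} can be out
of reach for every estimator. This happens even in a linear random effects model
with Gaussian noise, once the design is not Gaussian.

\begin{proposition}\label{prop:counter}
Let $\pi=1/2$, and let $X_i$ be the indicator vector of one of $p$ cells, each
containing $s$ units. Let $Y_i^{(w)}=X_i\cdot\beta^{(w)}+\varepsilon_i$, where the
$2p$ coefficients are independent $\NN(0,1)$ and the noise is independent
$\NN(0,\sigma^2)$ with $\sigma^2=2^{-s}$. For $K\ge s$ there is a learner, using the
records $(W_i,Y_i)$, such that every estimator $T$ has
\[
\E\big[(T-\btau)^2\big]\ \ge\ \frac s9\cdot\frac{\sigma^2+\E[\hat R]}{n\,\pi(1-\pi)} .
\]
Both expectations average over the coefficients.
\end{proposition}

\section{Discussion}

Wager et al.\ \cite{wdtt} recommended choosing a regression adjustment by its
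prediction error. When treatment effects can be learned, our results justify this
advice for arbitrary designs, and show that no other kind of estimator has an
asymptotically smaller local maximum risk. They also allow an unrestricted
specification search within each training set, provided the analyst sees only the
blinded records.

The results have limits. We treat Bernoulli assignment and $K$-fold estimators, and
make no claim about the unsplit estimator of \cite{wdtt}. The learner in Theorem
\ref{theo:complete} is not computationally efficient, and we have not studied the
choice of $\lambda$ in finite samples. The converse allows small perturbations of
all potential outcomes. If the effects are known to be exactly constant,
inverse-variance weighting can do better. Finally, Proposition \ref{prop:finite} and
Theorem \ref{theo:extract} remain valid when the effects cannot be learned, but they
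no longer determine the exact constant.

\appendix
\section{Proofs}

Write $g_i=\hat m_i-m_i$, $\psi_i=\xi_i\varepsilon_i$ and $e_i=\E[\xi_i\mid U_i]$. Then
\[
\E[\psi_i]=\E[\psi_i\xi_i]=\E[e_i]=0,\quad \E[\xi_i^2]=\frac1v,\quad
\E[e_i^2]=\frac{\eta_i}{v},\quad \avg\E[\psi_i^2]=V_0 .
\]
In the first three proofs we condition on the folds and on the learner's random
seed. Let $\mathcal U$ be the $\sigma$-field generated by all the records. We use
two facts. Given the records outside a fold, the $g_i$ in that fold are constants
and its units keep their original joint law. Given $\mathcal U$, all the $g_i$ are
constants and the units are still independent, unit $i$ having its conditional law
given $U_i$.

\subsection{Proof of Proposition \ref{prop:finite}}

By \eqref{eq:identity}, $\sqrt n(\htau-\btau)=n^{-1/2}\sum_i\psi_i-G$, where
$G=n^{-1/2}\sum_i\xi_ig_i$. Both terms have mean zero. They are uncorrelated,
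because $\E[\psi_j\xi_ig_i]=0$ for all $i,j$. For $j\ne i$ this holds since $\xi_i$
is independent of $(\psi_j,g_i)$. For $j=i$ it holds since $g_i$ is independent of
$\psi_i\xi_i$. Hence $n\Var[\htau]=V_0+\E[G^2]$. Next,
\[
\E\big[\Var[G\mid\mathcal U]\big]=\avg\E[g_i^2]\,\frac{1-\eta_i}{v}
=\frac{\E[\hat R]-\E[\hat\Lambda]}{v}.
\]
The conditional mean $\E[G\mid\mathcal U]=n^{-1/2}\sum_ie_ig_i$ is a sum of $K$ fold
sums. By the first fact, their second moments add up to $\E[\hat\Lambda]/v$. By
Cauchy--Schwarz, the second moment of their sum lies in $[0,K\E[\hat\Lambda]/v]$.
Adding the two contributions proves the claim. \qed

\subsection{Proof of Theorem \ref{theo:clt}}

Put $\alpha_i=\E[\psi_i\mid U_i]$ and $a_n=n^{-1}\sum_i\E[\alpha_i^2]\le V_0$. Then
$\sqrt n(\htau-\btau)=G_1+G_2-G_3$, where
\[
G_1=\sum_i\frac{\alpha_i}{\sqrt n},\qquad
G_2=\sum_i\frac{(\psi_i-\alpha_i)-(\xi_i-e_i)g_i}{\sqrt n},\qquad
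G_3=\sum_i\frac{e_ig_i}{\sqrt n}.
\]
Given the records outside a fold, its contribution to $G_3$ has mean zero and
variance at most $\hat\Lambda/v$. So $G_3\to_p0$.

By \eqref{eq:ui}, $\psi_I^2$ is uniformly integrable in $n$ when $I$ is a uniform
random index. In particular $V_0=O(1)$. Conditioning on $(I,U_I)$ preserves uniform
integrability. Thus the arrays $\alpha_i$ and $\psi_i-\alpha_i$ satisfy Lindeberg's
condition, and the array $\Var[\psi_i\mid U_i]$ obeys the weak law of large numbers.

Given $\mathcal U$, the term $G_2$ is a sum of independent centered variables, with
variance
\[
S^2=\avg\Big(\Var[\psi_i\mid U_i]-2g_i\Cov[\psi_i,\xi_i\mid U_i]
+g_i^2\Var[\xi_i\mid U_i]\Big).
\]
We may replace each conditional moment by its mean at a cost of $o_p(1)$. For the
first, this is the weak law. For the other two, apply Chebyshev's inequality in each
fold, given the records outside it. Since $\xi_i$ is bounded, the variances are at
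most a constant times $V_0\max_ig_i^2/n$ and $\hat R\max_ig_i^2/n$.

The three means are $\E[\psi_i^2]-\E[\alpha_i^2]$, $-\E[\alpha_ie_i]$ and
$(1-\eta_i)/v$. By Cauchy--Schwarz,
$n^{-1}\sum_i|g_i\E[\alpha_ie_i]|\le(a_n\hat\Lambda/v)^{1/2}$. Therefore
$S^2=V_0+\hat R/v-a_n+o_p(1)$.

Since $\max_i|(\xi_i-e_i)g_i|=o_p(\sqrt n)$, the summands of $G_2$ inherit from
$\psi_i-\alpha_i$ the conditional Lindeberg condition, in probability. Hence,
uniformly for $t$ in bounded sets,
\begin{equation}\label{eq:cf}
\E\big[e^{\mathrm itG_2}\mid\mathcal U\big]
=\exp\Big(-\frac{t^2}{2}\big(V_0+\hat R/v-a_n\big)\Big)+o_p(1).
\end{equation}
Up to this point we have used only $\hat R=O_p(1)$, and not its concentration.

Now replace $\hat R$ by $R_n$ in \eqref{eq:cf}. The term $G_1$ is
$\mathcal U$-measurable, and Lindeberg's theorem gives
$\E[e^{\mathrm itG_1}]=e^{-t^2a_n/2}+o(1)$. So $G_1+G_2$ has characteristic function
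$e^{-t^2(V_0+R_n/v)/2}+o(1)$, locally uniformly, and \eqref{eq:clt} follows. \qed

\subsection{Proof of Theorem \ref{theo:blind}}

On the pilot $g_i=-m_i$. By \eqref{eq:ui} and H\"older's inequality, the sum of
$(\E[\psi_i^2]+g_i^2)/n$ over the pilot is $o_p(1)$. So the pilot contributes $o_p(1)$
to $\sqrt n(\htau-\btau)$, to $V_0$, to $\hat R$ and to
$n^{-1}\sum_i(\psi_i-\xi_ig_i)^2$. For the other units we follow the previous proof,
with the pilot data added to every conditioning $\sigma$-field.

Let $f_w$ be the density of $U_i$ given $W_i=w$. By \eqref{eq:same}, $f_0$ and $f_1$
are translates by $\Delta_i-\tD_i$ of one law convolved with $\NN(0,\lambda^2)$. Also
$v|f_1-f_0|\le\pi f_1+(1-\pi)f_0$. Therefore
\begin{equation}\label{eq:leak}
\eta_i=\int\frac{v\,(f_1-f_0)^2}{\pi f_1+(1-\pi)f_0}\le\int|f_1-f_0|
\le\frac{|\Delta_i-\tD_i|}{\lambda}.
\end{equation}
By \eqref{eq:learn}, the average leakage $\bar\eta$ is $o_p(1)$. H\"older's
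inequality gives $\hat\Lambda\le(n^{-1}\sum_i|g_i|^3)^{2/3}\bar\eta^{1/3}=o_p(1)$, and
$\max_ig_i^2=O_p(n^{2/3})$. Thus $G_3\to_p0$ and \eqref{eq:cf} holds.

Put $r_i=U_i-m_i-\varepsilon_i$. Its average second moment is at most
$\lambda^2+\nn{\tD-\Delta}^2$. Since $\varepsilon_i+r_i$ is a function of $U_i$,
\[
\alpha_i=e_i\varepsilon_i+e_ir_i-\E[\xi_ir_i\mid U_i].
\]
The $e_i$ are bounded, with average second moment $\bar\eta/v$. Together with
\eqref{eq:ui}, this gives $a_n\to_p0$, and so $G_1\to_p0$. Since $\hat R$ is
$\mathcal U$-measurable, we may use \eqref{eq:cf} with $t$ replaced by
$t/(V_0+\hat R/v)^{1/2}$. This proves \eqref{eq:clt}.

Finally, the argument used for $S^2$ applies to the coefficients $\psi_i^2$,
$\psi_i\xi_i$ and $\xi_i^2$. It shows that
$n^{-1}\sum_i(\psi_i-\xi_ig_i)^2=V_0+\hat R/v+o_p(1)$. By \eqref{eq:identity}, the
square root of the left side differs from $\hat V^{1/2}$ by at most
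$\nn{\tD-\Delta}$. \qed

\subsection{Proof of Theorem \ref{theo:extract}}

We move to a nearby population where no single unit can raise the bias of $T$ by
much, and read predictions off the first-order projection of $T$ there. That a
bounded bias cannot keep increasing is the idea behind the argument of Hodges and
Lehmann \cite{hl}. Step 3 adapts the standard bound on influences after noise
smoothing \cite{odonnell}.

Let $t=\min(\delta/3,\kappa/2)$. Choose a finite grid $\GG\subset[-B,B]$ so fine that
rounding moves any $y$ by at most $d_B(y)+t$. Our rule begins by rounding its input.
It then suffices to prove
\begin{equation}\label{eq:goal}
\sqrt{\Err(y)}\le\sqrt{vM}+\kappa/2\qquad\text{for }y\in\GG^{2n},\quad
M:=\MM_{\delta/3}(T;y).
\end{equation}
Since $\Err(y)\le4B^2$, we may assume $M\le4B^2/v$. We average $T$ over its
randomization and clip it to $[-2B,2B]$, which does not increase its risk on
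$\GG^{2n}$. Fix $\rho\in(0,1/2]$ with $24B^2\rho\le(\delta/3)^2$. Then grid
populations differing in at most $3\rho n$ units are within distance $\delta/3$. All
$o(\cdot)$ terms below are uniform in $T$ and $y$.

\paragraph{Step 1: a local maximum of the bias.}
For $x\in\GG^{2n}$, let $Q_x$ be the following experiment. Independently with
probability $\rho$, each unit has its pair replaced by a uniform element of $\GG^2$.
Call the resulting population $x'$. Then treatments are drawn, and $T$ is computed
from the observations $Z_i=(W_i,Y_i)$. Under $Q_x$ the $Z_i$ are independent, and each
takes every value in $\{0,1\}\times\GG$ with probability at least
$p_0=\rho v/|\GG|$. Define
\[
b(x)=\E_{Q_x}[T-\btau(x')]=\E_{Q_x}[T]-(1-\rho)\,\btau(x).
\]
Suppose that $x$ differs from $y$ in at most $\rho n$ units. More than $2\rho n$ units
are replaced with probability at most $e^{-\rho n/3}$, so
$n\E_{Q_x}[(T-\btau(x'))^2]\le M+o(1)$. Also $n\Var[\btau(x')]\le16B^2\rho$. Thus, for
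large $n$,
\begin{equation}\label{eq:bv}
|b(x)|\le\sqrt{\frac{M+1}{n}},\qquad
\Sigma:=\sqrt{n\Var_{Q_x}[T]}\le\sqrt M+4B\sqrt\rho+o(1).
\end{equation}

Start at $y$. As long as changing the pair of one unit raises $b$ by more than
$\rho/n$, make such a change. By \eqref{eq:bv}, for large $n$ this stops within
$s_n=\lceil n^{2/3}\rceil\le\rho n$ steps. From now on $x$ denotes the final
population.

\paragraph{Step 2: predictions at $x$.}
Let $f_i(z)=n(\E_{Q_x}[T\mid Z_i=z]-\E_{Q_x}[T])$. For a function $f$ on
$\{0,1\}\times\GG$, set
\begin{gather*}
\phi_1(f)=\max_{u\in\GG}\{\pi f(1,u)-u\},\qquad
\phi_0(f)=\max_{u\in\GG}\{(1-\pi)f(0,u)+u\},\\
H(f)=\pi\phi_0(f)-(1-\pi)\phi_1(f).
\end{gather*}
Adding a constant to $f$ leaves $H(f)$ unchanged, and
$|H(f)-H(f')|\le\lVert f-f'\rVert_\infty$.

Changing $x_i^{(1)}$ to $u$ changes $n\,b(x)$ by
\[
(1-\rho)\Big(\big[\pi f_i(1,u)-u\big]-\big[\pi f_i(1,x_i^{(1)})-x_i^{(1)}\big]\Big),
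\]
and this is at most $\rho$ by the choice of $x$. So $x_i^{(1)}$ attains
$\phi_1(f_i)$ to within $2\rho$. In the same way, $x_i^{(0)}$ attains $\phi_0(f_i)$ to
within $2\rho$. With $D_i=f_i(1,x_i^{(1)})-f_i(0,x_i^{(0)})$, it follows that
\[
\big|m_i(x)-H(f_i)-vD_i\big|\le2\rho .
\]
Unit $i$ is not replaced with probability $1-\rho$, so
$\Var[f_i(Z_i)]\ge(1-\rho)vD_i^2$. By independence,
$\sum_i\Var[f_i(Z_i)]\le n^2\Var_{Q_x}[T]$. Hence
\begin{equation}\label{eq:first}
\bigg(\avg\big(H(f_i)-m_i(x)\big)^2\bigg)^{1/2}\le\Sigma\sqrt{\frac{v}{1-\rho}}+2\rho .
\end{equation}

\paragraph{Step 3: hiding two folds.}
Take $K$ so large that $r=2/(K\rho)\le1/2$. Fix a fold $k$, and let $A$ be the union
of folds $k$ and $k+1$ (mod $K$). The indicators $A_j=1\{j\in A\}$ are independent
with mean $r\rho$. Couple them with $Q_x$ by putting each replaced unit, and no
other, in $A$ with probability $r$. Given $A$, the units of $A$ are all replaced, and
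the others are replaced with probability $(\rho-r\rho)/(1-r\rho)$. For every $i$,
define
\[
F_i(z)=n\,\E_{Q_x}\big[T\mid Z_i=z,\ A_{-i}\big],\qquad A_{-i}=(A_j)_{j\ne i}.
\]
This function depends on $x$ only through the units outside $A$.

Let $h(Z_j)$ have mean zero, and let $h_1$ be its mean given that $j$ is replaced.
Conditioning on replacement shows that $\E[h^2]\ge h_1^2\rho/(1-\rho)$. The mean of
$h$ given $A_j=1$ is also $h_1$, so
\begin{equation}\label{eq:contract}
\E\big[\E[h\mid A_j]^2\big]=h_1^2\,\frac{r\rho}{1-r\rho}\le r\,\E[h^2].
\end{equation}
Let $T=\sum_JT_J$ be the Hoeffding decomposition under $Q_x$. Thus $T_J$ depends on
$(Z_j)_{j\in J}$ and has mean zero in each argument. Up to a term free of $z$,
\[
F_i(z)-f_i(z)=n\sum_{J\ni i,\ |J|\ge2}\E[T_J\mid Z_i=z,\ A_{-i}].
\]
At $z=Z_i$ the summands are orthogonal. Applying \eqref{eq:contract} in each
coordinate of $J\setminus\{i\}$ bounds their second moments by
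$r^{|J|-1}\E[T_J^2]$. Now $\ell r^{\ell-1}\le2r$ for $\ell\ge2$, and every value of
$Z_i$ has probability at least $p_0$. Summing over $i$ gives
\begin{equation}\label{eq:second}
\avg\E\big[(H(F_i)-H(f_i))^2\big]\le\frac{2r\,\Sigma^2}{p_0}.
\end{equation}
Let $m_i^*$ be $H(F_i)$ clipped to $[-B,B]$. We have $\nn{m(x)-m(y)}=o(1)$, so
\eqref{eq:first} and \eqref{eq:second} yield
\begin{equation}\label{eq:L}
L:=\big(\E\,\nn{m^*-m(y)}^2\big)^{1/2}\le
\Sigma\bigg(\sqrt{\frac v{1-\rho}}+\sqrt{\frac{2r}{p_0}}\bigg)+2\rho+o(1).
\end{equation}
The prediction $m_i^*$ does not depend on the fold label of $i$. So the expected sum
of its squared errors over fold $k+1$ is $nL^2/K$.

\paragraph{Step 4: removing the need to know $x$.}
A \emph{patch} is a set of at most $s_n$ units, together with new pairs in $\GG^2$
for them. There are $N\le(1+n|\GG|^2)^{s_n}=e^{o(n)}$ patches, and one of them turns
$y$ into $x$.

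The rule for fold $k$ is as follows. For each patch, apply it to the part of $y$
outside $A$, and compute the predictions of Step 3 for all $i\in A$. Choose the patch
with the smallest squared error for $m(y)$ on fold $k+1$. Use its predictions on fold
$k$. This rule reads no outcome in fold $k$, and requires knowledge of neither $x$
nor $M$.

Given $A$, all candidate predictions are fixed, and independent fair coins divide $A$
between the two folds. For each patch, the difference between the two sums of squared
errors is therefore a Rademacher sum with coefficients at most $4B^2$. The largest
absolute difference has expectation at most $4B^2\sqrt{2n\log(2N)}=o(n)$. Comparing
with the patch that gives $x$, the expected sum of squared errors on fold $k$ is at
most $nL^2/K+o(n)$. Summing over $k$ gives $\Err(y)\le L^2+o(1)$.

Finally, combine \eqref{eq:bv} and \eqref{eq:L}, and recall that $M\le4B^2/v$. Taking
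$\rho$ small, then $K$ large, then $n$ large, we obtain \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{theo:complete}}

Any $K$-fold prediction rule with values in $[-B,B]$ defines a learner, which applies
the rule to the imputed population $\tilde y_i^{(w)}=U_i+(w-1+\pi)\tD_i$. By
\eqref{eq:blind}, $\tilde y_i^{(w)}-y_i^{(w)}=\lambda\zeta_i+(W_i-w)(\Delta_i-\tD_i)$,
so
\begin{equation}\label{eq:impute}
\nn{\tilde y-y}\le\sqrt2\,\lambda\nn{\zeta}+\nn{\tD-\Delta}.
\end{equation}
Let $\omega_i=1$ on the pilot, and $\omega_i=\min(1,|\tD_i-\Delta_i|/\lambda)$
elsewhere. We claim that for every $t>0$,
\begin{align}\label{eq:transfer}
nv\,\E_y\big[(\htau-\btau)^2\big]\le{}&
\Big(\sup_{\nn{y'-y}\le t}\sqrt{\Err(y')}+t\Big)^2
+(B+\nn m)^2\,\PP(\nn{\tilde y-y}>t)\notag\\
&+\frac Kn\sum_{i=1}^n(B+|m_i|)^2\,\E[\omega_i].
\end{align}
Given the pilot data, the error from the other units has mean zero, so the two parts
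of the error are orthogonal. Each pilot unit contributes $m_i^2/n$ to the left side.
For the other units, apply Proposition \ref{prop:finite} conditionally, together with
\eqref{eq:leak}. This bounds the left side by $\E\,\nn{\check m-m}^2$ plus the last
term of \eqref{eq:transfer}, where $\check m$ is the output of the rule on $\tilde y$.
The folds are independent of $\tilde y$, so
$\E[\nn{\check m-m(\tilde y)}^2\mid\tilde y]=\Err(\tilde y)$. Also
$\nn{m(\tilde y)-m}\le\nn{\tilde y-y}$. Splitting on the event $\nn{\tilde y-y}\le t$
proves \eqref{eq:transfer}.

Now let $t=\min(\delta/12,\kappa\sqrt v/4)$ and $B=\sqrt C/t$, so that $d_B(y)\le t$.
Take the rule of Theorem \ref{theo:extract} with parameters $(B,\delta/2,t)$. If
$\nn{y'-y}\le t$, then $d_B(y')\le2t\le\delta/6$ and
$\MM_{\delta/2}(T;y')\le\MM_\delta(T;y)$. So the first term of \eqref{eq:transfer} is
at most
\[
\big(\sqrt{v\MM_\delta(T;y)}+4t\big)^2\le v\big(\sqrt{\MM_\delta(T;y)}+\kappa\big)^2 .
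\]
The second term vanishes by \eqref{eq:learn} and \eqref{eq:impute}. The third
vanishes by Cauchy--Schwarz, because the fourth moments are bounded and
$n^{-1}\sum_i\E[\omega_i]\to0$. \qed

\subsection{Proof of Corollary \ref{cor:minimax}}

Let $M(\delta)$ and $P(\delta,K)$ denote the limits superior in the definitions of
$M^*$ and $P^*$. Apply Theorem \ref{theo:extract}, with $B=1$, to estimators that are
asymptotically minimax on $\cS_n^{2\delta}$. This gives
$\sqrt{P(\delta/3,K)}\le\sqrt{vM(2\delta)}+\delta/3+\kappa$ for some $K$. Hence
$P^*\le vM^*$.

Conversely, fix $t>0$ and $K$, and take rules that are asymptotically minimax on
$\cS_n^{2t}$. Let $\lambda=t/3$ and $\delta\le t/8$. Let $\mathcal D\subset[-2,2]^n$ be
a $\delta$-net of the effect vectors, and choose $n'=o(n)$ with
$\log(2|\mathcal D|)=o(n')$. Put each unit in the pilot independently with
probability $n'/n$. Let $\tD$ minimize
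\[
\frac1{n'}\sum_{i\in\text{pilot}}\big(d_i^2-2d_i\xi_iY_i^c\big)
\quad\text{over }d\in\mathcal D,
\]
where the superscript $c$ denotes clipping to $[-1,1]$. The criterion has mean
$\nn{d-\Delta(y^c)}^2-\nn{\Delta(y^c)}^2$. By Bernstein's inequality and a union
bound, its largest deviation from this mean is $o_p(1)$, uniformly in $y$.

If $y\in\cS_n^\delta$, then $y^c$ is within $\delta$ of both $y$ and $\cS_n$. The map
$y\mapsto\Delta(y)$ is $\sqrt2$-Lipschitz, so
$\nn{\tD-\Delta}\le(1+2\sqrt2)\delta+o_p(1)$. With probability tending to one, this
is at most $4\delta$, and $\nn{\tilde y-y}\le t$ by \eqref{eq:impute}. Moreover
$(1+|m_i|)^2\le8+2(m_i-m_i(y^c))^2$. Thus \eqref{eq:transfer} gives
\[
vM(\delta)\le\big(\sqrt{P(2t,K)}+t\big)^2+K\big(96\,\delta/t+2\delta^2\big).
\]
Let $\delta\to0$, take the infimum over $K$, and let $t\to0$. This gives
$vM^*\le P^*$. \qed

\subsection{Proof of Proposition \ref{prop:counter}}

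Here $n=sp$ and $\btau=p^{-1}\sum_j(\beta_j^{(1)}-\beta_j^{(0)})$. With probability
$2^{-s}$, cell $j$ has no unit in arm $w$. In that case $\beta_j^{(w)}$ remains
standard Gaussian given the data, independently of the other coefficients. So every
estimator has
\[
n\,\E[(T-\btau)^2]\ge n\cdot\frac{2p\,2^{-s}}{p^2}=2s\,2^{-s}.
\]
Let the learner predict $\mu_i^{(w)}$ by the mean outcome of the arm-$w$ units in the
cell of $i$ that lie outside its fold, and by zero if there are none. The latter event
has probability $(\frac12+\frac1{2K})^{s-1}\le6\cdot2^{-s}$. So each prediction has
mean squared error at most $6\cdot2^{-s}+\sigma^2=7\cdot2^{-s}$. Let $\hat m_i$ be the
average of the two predictions. Their errors are uncorrelated, so
$\E[\hat R]\le\frac72\,2^{-s}$ and $(\sigma^2+\E[\hat R])/v\le18\cdot2^{-s}$. Comparing
the two bounds proves the claim. \qed

\end{document}
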